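# Sharp rates for empirical distribution functions of linear time series without smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Concentration inequalities for the empirical distribution function of a linear process usually assume that the innovations have a smooth density. We study what remains without this assumption, for i.i.d. innovations with finite variance. For every innovation law with an atom we construct coefficients, decaying as fast as desired, for which the Kolmogorov distance is of larger order than $n^{-1/2}$ at all large sample sizes $n$ and tends to zero arbitrarily slowly along a subsequence. Convergence cannot be arbitrarily slow at all sample sizes, however. For any innovation law and any absolutely summable coefficients, the expected distance is $o(n^{-1/4})$ along some subsequence. The exponent $1/4$ is optimal for every lattice law. For coefficients of order $O(k^{-\beta})$, $\beta>1$, and innovations taking finitely many algebraic values whose differences have rank $d$ over the rationals, the optimal exponent in this sense is $d/(2d+2)$.

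**Keywords:** concentration function, discrete innovations, lower bound, Kolmogorov distance, MA(∞)

## 1. Introduction

Uniform bounds for the empirical distribution function underlie confidence bands, quantile estimation and goodness-of-fit tests. For a stationary sequence $(X_i)$ with marginal distribution function $F$, let

$$\Delta_n=\sup_{t\in\mathbb R}|S_n(t)|,\quad\text{where } S_n(t)=\sum_{i=1}^n[\mathbf 1_{X_i\le t}-F(t)].\tag{1}$$

For independent observations, $\mathbb P(\Delta_n\ge z)\le 2e^{-2z^2/n}$ (Dvoretzky et al. (1956); Massart (1990)). This needs no assumption on $F$.

We consider the linear process

$$X_i=\sum_{k\ge0}a_k\epsilon_{i-k},\tag{2}$$

where the $\epsilon_i$ are i.i.d. with mean 0 and variance 1, $a_0=1$ and $\sum a_k^2<\infty$. Suppose that $a_k=O(k^{-\beta})$ with $\beta>1$, that $\mathbb E|\epsilon_0|^q<\infty$ with $q\ge2$, and that $\epsilon_0$ has a bounded density with a bounded derivative. Then Theorem 12 of Chen and Wu (2018) gives

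$$\mathbb P(\Delta_n>z)\le Cn/z^{q\beta}\quad\text{for } z\ge C\sqrt{n\log n}.\tag{3}$$

For $q>2$ they also show that the order in (3) is sharp up to a logarithm. What is left to improve is the hypothesis on the density. One of their reasons for avoiding mixing conditions is the Bernoulli autoregression of Andrews (1984), which is not strongly mixing. Yet Bernoulli innovations are not covered by (3).

Other root-$n$ results also rest on smoothness. Doukhan and Surgailis (1998), Wu (2008) and Phandoidaen and Richter (2022) impose it on the innovations or on a conditional law. Dedecker and Prieur (2007), Berkes et al. (2009), Dehling et al. (2009) and Durieu and Tusche (2014) allow discrete innovations, but require a modulus of continuity for $F$. Slower rates are known to arise from long memory (Dehling and Taqqu (1989)) and from infinite variance (Surgailis (2002)). General ergodic sequences admit no rate at all (Krengel (1978)). To our knowledge, no polynomial rate was known for (2) under summability of the coefficients alone.

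Our goal is to find the rate that survives without smoothness. We show that (3) cannot be extended to any innovation law with an atom, whatever decay is imposed on the coefficients. For a lattice law, such as $\epsilon_0=\pm1$, and any $\eta_n\to0$, there are arbitrarily fast decaying coefficients with

$$\lim_{n\to\infty}\mathbb P(\Delta_n\ge\eta_nn^{3/4})=1\quad\text{and}\quad\limsup_{n\to\infty}\mathbb P(\Delta_n\ge\eta_nn)=1.\tag{4}$$

By the second relation, a general rate can hold only along a subsequence. Such a rate exists, and it matches the first relation. For every innovation law and all absolutely summable coefficients,

$$\liminf_{n\to\infty}n^{-3/4}\,\mathbb E\Delta_n=0.\tag{5}$$

For non-lattice laws the best exponent depends on arithmetic. If $a_k=O(k^{-\beta})$, $\beta>1$, and the innovations are uniform on three points, it is $3/4$ for the points $\{0,1,2\}$ and $2/3$ for $\{0,1,\sqrt2\}$.

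The upper bounds have two ingredients. The first is a maximal inequality that depends on the sizes of the coefficients and not on their positions. The second is a dichotomy: either this inequality gives the claimed rate at infinitely many sample sizes, or the coefficients themselves force $F$ to have a bounded density.

Section 2 states the main results. Section 3 computes exact exponents, and Section 4 shows that (5) has no bivariate analogue. Proofs are in Section 5.

We use the following notation. The concentration function of a random variable $Z$ is $Q(Z,h)=\sup_x\mathbb P(x\le Z\le x+h)$, and $Q(h)=Q(X_0,h)$. Write $\|Z\|=(\mathbb EZ^2)^{1/2}$, $W_m=\epsilon_1+\dots+\epsilon_m$ and $\phi(\lambda)=\mathbb Ee^{\mathrm i\lambda\epsilon_0}$. A law is lattice if it is carried by an arithmetic progression. Laws in examples are understood to be centred and scaled, which does not change $\Delta_n$. Positive constants $C,c$ may change from line to line and, unless called absolute, may depend on the process. The constant $C_\epsilon$ depends only on the law of $\epsilon_0$. We write $x_n\asymp y_n$ if $c\le x_n/y_n\le C$ for all large $n$.

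## 2. Main results

The conditions following (2) are in force throughout. We shall use these further assumptions.

- (P) (Point mass) The law of $\epsilon_0$ has an atom.
- (S) (Summable coefficients) $\sum_k|a_k|<\infty$.
- (B) (Algebraic decay) $a_k=O(k^{-\beta})$ for a given $\beta>1/2$.
- (C) (Weak Cramér condition) $\liminf_{\lambda\to\infty}\lambda^b(1-|\phi(\lambda)|)>0$ for a given $b>0$.

Conditions of type (C), and their connection with Diophantine approximation, appear in work on normal approximation by Angst and Poly (2017) and Bobkov (2018). Define

$$\pi_m=\max_x\mathbb P(W_m=x),\qquad r_n=\min_{m\ge1}\max\{\sqrt{nm},\,n\pi_m\}.\tag{6}$$

The sequence $\pi_m$ is non-increasing. Under (P) it is positive, so $r_n/\sqrt n\to\infty$.

**Remark 1** If $\pi_m\asymp m^{-\kappa}$, then $r_n\asymp n^{(1+\kappa)/(1+2\kappa)}$. The basic cases are as follows.

| Law of $\epsilon_0$ | Order of $\pi_m$ | Order of $r_n$ |
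|---|---|---|
| lattice | $m^{-1/2}$ | $n^{3/4}$ |
| finitely many values, with differences of rank $d$ over $\mathbb Q$ | $m^{-d/2}$ | $n^{(d+2)/(2d+2)}$ |
| an atom and a continuous part | exponential | $\sqrt{n\log n}$ |

In the first two cases $W_m$ is, up to translation, an injective image of a non-degenerate random walk on $\mathbb Z$ or $\mathbb Z^d$. Chebyshev's inequality gives the lower bound for $\pi_m$, and the upper bound is classical (Esseen (1968)). In the third case $\pi_1^m\le\pi_m\le\alpha^m$, where $\alpha<1$ is the total mass of the atoms.

### 2.1 Innovations with an atom

**Theorem 2 (Lower bound)** *Assume (P). Let $(\gamma_k)$ and $(\eta_n)$ be positive sequences with $\eta_n\to0$. There are non-increasing coefficients with $0<a_k\le\gamma_k$ for $k\ge1$ and $\sum_{k\ge1}a_k<1$ such that*

$$\lim_{n\to\infty}\mathbb P(\Delta_n\ge\eta_nr_n)=1\quad\text{and}\quad\limsup_{n\to\infty}\mathbb P(\Delta_n\ge\eta_nn)=1.$$

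The process in Theorem 2 is invertible. It may have bounded innovations and coefficients that decay faster than exponentially. The next theorem shows that the factor $\eta_n$ in the first relation cannot be replaced by a large constant.

**Theorem 3 (Matching upper bound)** *Assume (P). There is a positive sequence $(\gamma_k)$, depending on the law of $\epsilon_0$, such that $a_k=O(\gamma_k)$ implies*

$$\liminf_{n\to\infty}\mathbb E\Delta_n/r_n\le C,$$

*where $C$ is absolute.*

Thus, for every law with an atom and sufficiently fast decaying coefficients, the order $r_n$ is attained infinitely often, and no sequence $o(r_n)$ has this property.

### 2.2 Arbitrary innovations

All our upper bounds start from the following inequality.

**Proposition 4** *Let $I$ be a set of $K\ge1$ lags, and let $h>0$ satisfy $h^2\ge\sum_{k\notin I}a_k^2$. Then, with an absolute constant $C$,*

$$\mathbb E\Delta_n\le C\big(\sqrt{nK}+nQ(h)\big)\quad\text{for all }n\ge1.\tag{7}$$

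The lags in $I$ may be arbitrarily far apart, so we can take $I$ to index the $K$ largest coefficients.

Inequality (7) also shows that (P) is needed in Theorem 2. If $\epsilon_0$ has no atom, choose $(\gamma_k)$ with $Q(\epsilon_0,(\sum_{k\ge K}\gamma_k^2)^{1/2})\le e^{-K}$ for all $K\ge1$. If $|a_k|\le\gamma_k$, then (7) with the first $\lceil\log n\rceil$ lags gives $\mathbb E\Delta_n\le C\sqrt{n\log n}$ for all $n\ge2$.

**Theorem 5 (Universal rate)** *Assume either (S), or (B) with $\beta>3/4$. Then $\liminf_{n\to\infty}n^{-3/4}\mathbb E\Delta_n=0$.*

By Theorem 2 and Remark 1, for each lattice law the sequence $n^{3/4}$ cannot be replaced by any sequence of smaller order. The restriction $\beta>3/4$ is also needed. For Gaussian innovations and $a_k=k^{-3/4}$, $n^{-3/4}\Delta_n$ has a non-degenerate limit law (Dehling and Taqqu (1989)).

### 2.3 Non-lattice innovations

**Theorem 6** *Assume (B) and (C). Then*

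$$\liminf_{n\to\infty}\frac{\log\mathbb E\Delta_n}{\log n}\le\max\Big\{\frac{3b+2}{4b+4},\ \frac32-\beta\Big\}.$$

The second term is the usual long-memory exponent. The first increases from $1/2$ to $3/4$ as $b$ goes from $0$ to $\infty$.

## 3. Exact exponents

Fix $\beta>1$, as in (3), and fix the innovation law. Define

$$\theta_*=\sup\ \liminf_{n\to\infty}\frac{\log\mathbb E\Delta_n}{\log n},$$

where the supremum is over all coefficient sequences satisfying (B). The Kolmogorov distance $\Delta_n/n$ then has the optimal exponent $1-\theta_*$.

**Corollary 7** *Let $\beta>1$.*

*(i) If $\epsilon_0$ is lattice, then $\theta_*=3/4$.*

*(ii) Suppose $\epsilon_0$ takes finitely many values, whose nonzero differences have algebraic ratios and span a space of dimension $d$ over $\mathbb Q$. Then $\theta_*=(d+2)/(2d+2)$. The same formula holds for Lebesgue-almost every choice of $d+1$ support points.*

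*(iii) If $\limsup_{\lambda\to\infty}|\phi(\lambda)|<1$, in particular if the law has an absolutely continuous component, then $\theta_*=1/2$.*

*(iv) For each $b>0$ there is a bounded law satisfying (C) with $\theta_*=(3b+2)/(4b+4)$.*

So the first term in Theorem 6 is sharp for every $b$, and the possible values of $\theta_*$ are exactly the points of $[1/2,3/4]$. We do not determine $\theta_*$ for every law. For example, for three support points with a Liouville ratio we obtain only $2/3\le\theta_*\le3/4$.

## 4. Bivariate linear processes

The good sample sizes in Theorem 5 depend on the coefficients, and two processes need not share them. Let $X_i'=\sum_ka_k'\epsilon_{i-k}$ with $a_0'=1$, and put

$$\Delta_n^{(2)}=\sup_{s,t}\Big|\sum_{i=1}^n\big[\mathbf 1_{X_i\le s,\,X_i'\le t}-\mathbb P(X_0\le s,X_0'\le t)\big]\Big|.$$

**Corollary 8** *Under the assumptions of Theorem 2, there are summable sequences with $0<a_k,a_k'\le\gamma_k$ for $k\ge1$ such that $\mathbb P(\Delta_n^{(2)}\ge\eta_nn)\to1$.*

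In dimension two there is therefore no general rate, even along a subsequence.

## 5. Proofs

Section 5.1 collects tools, and Section 5.2 gives the construction. The upper bounds are proved in Sections 5.3–5.5 and the corollaries in Section 5.6.

### 5.1 Some useful lemmas

For independent $Z,Z'$ and $h,u>0$,

$$Q(Z+Z',h)\le Q(Z,h),\qquad Q(Z,uh)\le(1+u)Q(Z,h).\tag{8}$$

If also $\mathbb EZ'^2\le2h^2$, then $\mathbb P(|Z'|\le2h)\ge1/2$, and hence

$$Q(Z,h)\le2Q(Z+Z',5h)\le12Q(Z+Z',h).\tag{9}$$

As $h\downarrow0$, $Q(Z,h)$ decreases to $\max_x\mathbb P(Z=x)$. Lemma 9 states the inequalities of Esseen and of Kolmogorov and Rogozin; see Esseen (1968) and Petrov (1995, Chapters 1 and 2).

**Lemma 9** *With absolute constants $c$ and $C$,*

$$ch\int_0^{1/h}|\mathbb Ee^{\mathrm i\lambda Z}|^2d\lambda\le Q(Z,h)\le Ch\int_0^{1/h}|\mathbb Ee^{\mathrm i\lambda Z}|\,d\lambda.\tag{10}$$

*For any finite set $I$ of lags,*

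$$Q\Big(\sum_{k\in I}a_k\epsilon_k,h\Big)\le C_\epsilon h\Big(\sum_{k\in I}\min(a_k^2,h^2)\Big)^{-1/2}.\tag{11}$$

The next lemma is a standard reduction to equal weights.

**Lemma 10** *If at least $2m$ coefficients satisfy $|a_k|\ge v>0$, then $Q(h)\le CQ(W_m,h/v)$, with $C$ absolute.*

**Proof** Let $I$ consist of $2m$ such lags. By both sides of (10) and the arithmetic-geometric mean inequality,

$$Q(h)\le Ch\int_0^{1/h}\prod_{k\in I}|\phi(a_k\lambda)|\,d\lambda\le C\max_{k\in I}h\int_0^{1/h}|\phi(a_k\lambda)|^{2m}d\lambda\le C\max_{k\in I}Q(a_kW_m,h).$$

Finally, $Q(a_kW_m,h)\le Q(W_m,h/v)$. ∎

Lemma 11 is a two-scale inequality of the kind introduced by Kesten (1969).

**Lemma 11** *Let $0<h\le H$ and $D>0$. Let $I_1,I_2$ be disjoint finite sets of lags with $\sum_{I_j}a_k^2\le H^2$ and $\sum_{I_j}\min(a_k^2,h^2)\ge D^2h^2$ for $j=1,2$. Then $Q(h)\le C_\epsilon Q(H)/D$.*

**Proof** Put $B_j=\sum_{k\in I_j}a_k\epsilon_{-k}$, $B=B_1+B_2$ and $A=X_0-B$. By (11), $u:=\max_jQ(B_j,h)\le C_\epsilon/D$.

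If $|x|\ge2H$ and $B\in[x,x+h]$, then $|B_j|\ge|x|/4$ for some $j$. Apply Chebyshev's inequality to that variable and the bound $u$ to the other. This gives

$$\mathbb P(B\in[x,x+h])\le32u\min(1,H^2/x^2).$$

By (8) the same bound holds for $|x|<2H$. Conditioning on $A$ and summing over intervals of length $H$,

$$\mathbb P(X_0\in[t,t+h])\le32u\,\mathbb E\min\{1,H^2/(t-A)^2\}\le CuQ(A,H).$$

By (9), $Q(A,H)\le12Q(H)$. ∎

When $F$ has a bounded density we need only a crude estimate. Its proof uses a dyadic martingale decomposition in the spirit of Peligrad et al. (2007).

**Lemma 12** *Assume (B) and that $F$ has a bounded density. Then $\mathbb E\Delta_n\le Cn^{\max(1/2,\,3/2-\beta)}\log^{3/2}n$ for $n\ge2$.*

**Proof** Let $\mathcal F_i=\sigma(\epsilon_j,j\le i)$, $G_{i,k}(t)=\mathbb P(X_i\le t\mid\mathcal F_{i-k})$ and $G_{i,\infty}=F$. For $k\ge1$ we have $G_{i,k}(t)=F_k(t-\sum_{l\ge k}a_l\epsilon_{i-l})$, where $F_k$ is the distribution function of $\sum_{l<k}a_l\epsilon_{-l}$. Since $\sum_{l\ge k}a_l^2\le Ck^{1-2\beta}$, (8) and (9) give

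$$|F_k(x+u)-F_k(x)|\le C(k^{1/2-\beta}+|u|).$$

For $k<k'\le\infty$, $G_{i,k'}$ is obtained from $G_{i,k}$ by integrating out $\sum_{k\le l<k'}a_l\epsilon_{i-l}$. Hence

$$\big\|\sup_t|G_{i,k}(t)-G_{i,k'}(t)|\big\|\le Ck^{1/2-\beta}.\tag{12}$$

Choose $t_j$ with $F(t_j)=j/n$ for $0<j<n$. By monotonicity, $\Delta_n\le1+\max_j|S_n(t_j)|$. Let $N\in(n/2,n]$ be a power of 2 and write

$$G_{i,0}-F=(G_{i,0}-G_{i,1})+\sum_{k=1,2,4,\dots,N/2}(G_{i,k}-G_{i,2k})+(G_{i,N}-F).$$

Martingale differences $D_i$ in $\mathbb R^n$ satisfy $\mathbb E|\sum D_i|_p^2\le(p-1)\sum\mathbb E|D_i|_p^2$ for the $\ell^p$ norm, $p\ge2$ (Pinelis (1994)). Taking $p=2+\log n$ gives the same inequality for the maximum norm, with the factor $C\log n$.

The terms $G_{i,0}-G_{i,1}$ are bounded martingale differences. The terms $G_{i,k}-G_{i,2k}$ are martingale differences along each of the $k$ residue classes of $i$ modulo $k$. By (12),

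$$\mathbb E\Delta_n\le C\sqrt{n\log n}\sum_{k=1,2,4,\dots,N/2}k^{1-\beta}+Cn^{3/2-\beta}.\qquad∎$$

### 5.2 Proof of Theorem 2

We first describe the idea. The coefficients are constant on consecutive blocks, and each block is much longer and much lower than the one before. A block then matters only by breaking the ties left by earlier blocks. If a tie has probability $p$, a block of length $L$ produces a fluctuation of order $p\sqrt{n\min(n,L)}$. It leaves a tie of probability $p\pi_L$, on which the next block produces a fluctuation of order $pn\pi_L$. These are the two terms in (6). The factor $p$ is absorbed into $\eta_n$, because $L$ is chosen after $p$.

**Lemma 13** *Let $\delta\in(0,1)$, $p\in(0,1]$ and $M\ge1$. There are positive numbers $c_1(\delta)$, $c_2(\delta,p)$ and $L_*(\delta,p,M)$, the last also depending on the law of $\epsilon_0$, with the following property. Let $L\ge L_*$ and*

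$$Y_i=\sum_{k<M}a_k\epsilon_{i-k},\qquad B_i=\sum_{k=M}^{M+L-1}\epsilon_{i-k},$$

*and suppose that $\mathbb P(Y_0=y)\ge p$. Put $z_n=c_1pn$ for $n\le L$ and $z_n=c_2\sqrt{nL}$ for $n>L$. Then for every $n$ there is $x\ge0$ with $\mathbb P(B_0=x)=0$ such that $T=\sum_{i=1}^n\mathbf 1_{Y_i=y,\,B_i>x}$ satisfies*

$$\mathbb P(|T-\mathbb ET|\ge z_n)\ge1-\delta.$$

**Proof** Let $\tau\ge1$ and $L\ge M$.

*Case $n\le\tau L$.* Each of $B_1,\dots,B_n$ is a difference of two partial sums of the same $n+L-1\le2\tau L$ innovations. With $R=(8\tau/\delta)^{1/2}$, Kolmogorov's maximal inequality gives $\mathbb P(\max_iB_i>R\sqrt L)\le\delta$. Choose $x\in[R\sqrt L,(R+1)\sqrt L]$ that is not an atom of $B_0$. Then $T=0$ with probability at least $1-\delta$.

Since $Y_0$ and $B_0$ are independent, the central limit theorem gives, for large $L$,

$$\mathbb ET\ge\tfrac12np\,\mathbb P(N(0,1)>R+1).$$

With $\tau=1$ this defines $c_1(\delta)$. For any fixed $\tau$ it also covers $L<n\le\tau L$, where $n\ge\sqrt{nL}$.

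*Case $n>\tau L$.* Choose $x\in[0,1]$ that is not an atom of $B_0$. Let $\Sigma$ be the sum of the $n+M+L-1\le3n$ innovations appearing in $T$. Since $L^{-1/2}\mathbb E\max(B_0,0)\to(2\pi)^{-1/2}>1/3$, for large $L$ we have

$$\mathrm{Cov}(\mathbf 1_{Y_i=y,\,B_i>x},\Sigma)\ge p\,\mathbb E[B_0\mathbf 1_{B_0>x}]-\sqrt M\ge p\sqrt L/3.$$

By the Cauchy–Schwarz inequality, $\mathrm{Var}(T)\ge p^2nL/27$.

For a sum $T$ of $n$ variables that are $m$-dependent and bounded by 1, the Kolmogorov distance between the standardized sum and $N(0,1)$ is at most $Cm^2n/\mathrm{Var}(T)^{3/2}$, with $C$ absolute (Chen and Shao (2004, Theorem 2.6)). Here $m\le2L$, so this distance is at most $Cp^{-3}\tau^{-1/2}$. Choose $\tau=\tau(\delta,p)$ to make it at most $\delta/4$. Then

$$\mathbb P\big(|T-\mathbb ET|<\tfrac\delta2\mathrm{Var}(T)^{1/2}\big)\le\delta/\sqrt{2\pi}+\delta/2\le\delta.$$

The two cases with this $\tau$ define $c_2(\delta,p)$. ∎

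**Proof of Theorem 2** We set $a_0=v_0=1$ and $a_k=v_j$ for $M_j\le k<M_{j+1}$, where $M_1=1$ and $M_{j+1}=M_j+L_j$. Let

$$\delta_j=2^{-j},\qquad p_1=\pi_1,\qquad p_{j+1}=p_j\pi_{L_j}.$$

Whatever the heights $v_l$ are, $\sum_{k<M_j}a_k\epsilon_{-k}$ has an atom $y_j$ of mass at least $p_j$.

*Part (i): the lengths.* The number

$$u_j=\tfrac14\min\{c_1(\delta_j)p_j,\ c_1(\delta_{j+1})p_j,\ c_2(\delta_j,p_j)\}$$

depends only on $L_1,\dots,L_{j-1}$. Choose the increasing sequence $(L_j)$ recursively so that $L_j\ge L_*(\delta_j,p_j,M_j)$ and

$$\eta_n\le u_j\quad\text{for all }n\ge L_j.\tag{13}$$

*Part (ii): the heights.* Suppose $v_1,\dots,v_{j-1}$ have been chosen. Apply Lemma 13 with $(\delta,p,M,L,y)=(\delta_j,p_j,M_j,L_j,y_j)$. For each $n\le L_{j+1}$ it provides numbers $x=x_{j,n}$ and $z_{j,n}$.

Write $v=v_j$ and $X_i=Y_i+vB_i+R_i$. The later heights will satisfy $\|R_i\|\le v^2$, so that $\mathbb P(|R_i|>v^{3/2})\le v$. Compare the events

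$$E_i=\{y+vx<X_i\le y+\sqrt v\},\qquad E_i'=\{Y_i=y,\ B_i>x\}.$$

Suppose that $|R_i|\le v^{3/2}$, $|B_i-x|>\sqrt v$ and $|B_i|\le v^{-1/2}-1$. If $Y_i=y$, the two events occur together. If $|Y_i-y|>2\sqrt v$, neither occurs. Hence the probability of their symmetric difference is at most

$$e(v)=v+\mathbb P(|B_0-x|\le\sqrt v)+\mathbb P(|B_0|>v^{-1/2}-1)+\mathbb P(0<|Y_0-y|\le2\sqrt v).$$

This bound does not involve the later heights, and it tends to 0 with $v$. Choose $v_j>0$ so small that

- $n\,e(v_j)\le\min(\delta_j,z_{j,n}/2)$ for each $n\le L_{j+1}$;
- $v_j\le\gamma_k$ for $M_j\le k<M_{j+1}$;
- $L_jv_j\le v_{j-1}^2/2$.

The last condition, imposed at every stage, gives $\sum_{l>j}L_lv_l\le v_j^2$. This justifies $\|R_i\|\le v_j^2$. It also shows that $(a_k)$ is non-increasing with $\sum_{k\ge1}a_k\le3/4$.

*Part (iii): conclusion.* Since $E_i$ is the event that $X_i$ lies in a fixed interval, $2\Delta_n\ge|\sum_{i\le n}(\mathbf 1_{E_i}-\mathbb P(E_i))|$. By Part (ii), $\sum_{i\le n}\mathbf 1_{E_i}=T$ with probability at least $1-\delta_j$, and the two means differ by at most $z_{j,n}/2$. Lemma 13 now gives

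$$\mathbb P(\Delta_n\ge z_{j,n}/4)\ge1-2\delta_j\quad\text{for all }n\le L_{j+1}.\tag{14}$$

Let $L_j<n\le L_{j+1}$. Apply (14) at stages $j$ and $j+1$, and then (13). With probability at least $1-3\delta_j$,

$$\Delta_n\ge u_j\max\{\sqrt{nL_j},\ n\pi_{L_j}\}\ge\eta_nr_n.$$

This proves the first assertion. Also by (14),

$$\mathbb P(\Delta_n\ge u_jn)\ge1-2\delta_j\quad\text{for all }n\le L_j.\tag{15}$$

Taking $n=L_j$ and using (13) proves the second. ∎

### 5.3 Proof of Proposition 4

Let $Y_i=\sum_{k\in I}a_k\epsilon_{i-k}$ and $V_i=X_i-Y_i$, and let $G$ be the distribution function of $Y_0$. Each innovation enters at most $K$ of the $Y_i$. Lemma 14 uses this fact to treat $(Y_i)$; see Gavinsky et al. (2015) for related tail bounds for a single sum. Lemma 15 controls the effect of adding $V_i$.

**Lemma 14** *With $C$ absolute, $\mathbb E\sup_t|\sum_{i=1}^n[\mathbf 1_{Y_i\le t}-G(t)]|\le C\sqrt{nK}$.*

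**Proof** We may assume $K\le n$. Let $U_i=G(Y_i-)+\xi_i[G(Y_i)-G(Y_i-)]$, where the $\xi_i$ are additional independent uniform variables. Then $U_i$ is uniform on $(0,1)$, and almost surely $\mathbf 1_{Y_i\le t}=\mathbf 1_{U_i\le G(t)}$ for all $t$.

The inequality of Finner (1992) states that $\mathbb E\prod f_i\le\prod(\mathbb Ef_i^K)^{1/K}$ for nonnegative functions of independent variables, if each variable enters at most $K$ of the functions. For a dyadic interval $J$ of length $2^{-l}$, put $S(J)=\sum_i(\mathbf 1_{U_i\in J}-2^{-l})$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb Ee^{\lambda S(J)}\le\exp(nK\lambda^22^{-l})\quad\text{for }|\lambda|\le1/K.$$

If $2^l\le n/K$, we may take $\lambda=\pm(2^l/(nK))^{1/2}$. Jensen's inequality then gives

$$\mathbb E\max_{|J|=2^{-l}}|S(J)|\le(l+2)\sqrt{nK2^{-l}}.$$

Let $l_*$ be the largest such $l$. Each interval $(0,j2^{-l_*}]$ is a disjoint union of dyadic intervals, at most one from each level. Restricting the supremum to this grid costs at most $n2^{-l_*}\le2K\le2\sqrt{nK}$. Summing over $l\le l_*$ completes the proof. ∎

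**Lemma 15** *Let $g$ and $w$ be bounded, with $\mathbb Eg(Y_0)=0$ and $w$ Lipschitz with constant $\ell$. Then*

$$\Big\|\sum_{i=1}^ng(Y_i)w(V_i)\Big\|^2\le nK\,\|g(Y_0)\|^2\big(\|w(V_0)\|^2+\ell^2h^2\big).$$

**Proof** A square-integrable function $Z$ of the innovations has an orthogonal Hoeffding decomposition $Z=\sum_SZ_S$ over finite sets $S\subset\mathbb Z$ (see Efron and Stein (1981)). If $Z^{(j)}$ is obtained by resampling $\epsilon_j$, then $\sum_S|S|\|Z_S\|^2=\frac12\sum_j\|Z-Z^{(j)}\|^2$. In particular,

$$\sum_S(1+|S|)\|w(V_i)_S\|^2\le\|w(V_0)\|^2+\ell^2h^2.\tag{16}$$

Let $I_i=i-I$ and $Z_i=g(Y_i)w(V_i)$. The two factors depend on disjoint sets of innovations, so

$$(Z_i)_S=g(Y_i)_{S\cap I_i}\,w(V_i)_{S\setminus I_i}.$$

This vanishes unless $S$ meets $I_i$.

For nonempty $S$, give index $i$ the weight $q_{i,S}=|S\cap I_i|/|S|$. Each point of $S$ lies in at most $K$ of the sets $I_i$, so $\sum_iq_{i,S}\le K$. When $q_{i,S}>0$, we have $1/q_{i,S}\le1+|S\setminus I_i|$. The Cauchy–Schwarz inequality with these weights yields

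$$\Big\|\sum_i(Z_i)_S\Big\|^2\le K\sum_i(1+|S\setminus I_i|)\,\|g(Y_i)_{S\cap I_i}\|^2\,\|w(V_i)_{S\setminus I_i}\|^2.$$

Sum over $S$ and use (16). ∎

**Proof of Proposition 4** Let $w_0=1$ and $w_l(v)=\min(1,4^{1-l}v^2/h^2)$ for $l\ge1$. Then $\mathbb Ew_l(V_0)^2\le\mathbb Ew_l(V_0)\le4^{1-l}$, and $w_l$ has Lipschitz constant at most $2^{2-l}/h$.

If $\mathbf 1_{X_i\le t}\ne\mathbf 1_{Y_i\le t}$, then $|Y_i-t|\le|V_i|$. For the least $l\ge0$ with $|V_i|\le2^lh$ we have $w_l(V_i)=1$. Therefore

$$\Omega:=\sup_t\sum_{i=1}^n|\mathbf 1_{X_i\le t}-\mathbf 1_{Y_i\le t}|\le3\sum_{l\ge0}\max_{J\in\mathcal J_l}\sum_{i=1}^nw_l(V_i)\mathbf 1_{Y_i\in J},\tag{17}$$

where $\mathcal J_l$ is a partition of $\mathbb R$ into half-open intervals of length $2^lh$.

Put $g_J=\mathbf 1_J-\mathbb P(Y_0\in J)$. The $l$th maximum in (17) is at most

$$Q(Y_0,2^lh)\sum_iw_l(V_i)+\Big[\sum_{J\in\mathcal J_l}\Big(\sum_ig_J(Y_i)w_l(V_i)\Big)^2\Big]^{1/2}.$$

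By (8) and (9), $Q(Y_0,2^lh)\le C2^lQ(h)$, so the first term has mean at most $C2^{-l}nQ(h)$. Since $\sum_J\|g_J(Y_0)\|^2\le1$, Lemma 15 bounds the mean of the second by $C2^{-l}\sqrt{nK}$. Thus $\mathbb E\Omega\le C(nQ(h)+\sqrt{nK})$.

Also $n\sup_t|F(t)-G(t)|\le\mathbb E\Omega$. Together with Lemma 14, this proves (7). ∎

### 5.4 Proof of Theorem 3

If only finitely many coefficients are nonzero, Lemma 14 gives $\mathbb E\Delta_n=O(\sqrt n)$, and Theorems 3, 5 and 6 follow. In this and the next subsection we therefore assume that infinitely many are nonzero.

For $K\ge2$ let $m=\lfloor K/2\rfloor$, and choose $\rho_K\in(0,1]$ with $Q(W_m,\rho_K)\le2\pi_m$. Put $\rho_1=1$ and $\gamma_k=\prod_{l=1}^k(\rho_l/4)$.

Let $a_1^*\ge a_2^*\ge\cdots$ be the nonzero numbers $|a_k|$ in decreasing order, and let $s_K=(\sum_{l>K}a_l^{*2})^{1/2}>0$. If $a_k=O(\gamma_k)$, then $s_K^2\le\sum_{k\ge K}a_k^2=O(\gamma_K^2)$.

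We claim that $s_K\le\rho_Ka_K^*$ for infinitely many $K$. Otherwise $s_{K-1}\le s_K+a_K^*\le2s_K/\rho_K$ for all large $K$. This would give $s_K\ge c2^K\gamma_K$, a contradiction.

For such $K$, Lemma 10 gives $Q(s_K)\le CQ(W_m,\rho_K)\le C\pi_m$. Apply Proposition 4 to the $K\le3m$ largest coefficients, with $n=\lceil m/\pi_m^2\rceil$. Since $\sqrt{nm}\le n\pi_m\le\sqrt{2nm}$, we obtain $\mathbb E\Delta_n\le C\sqrt{nm}$ with $C$ absolute.

Finally, $r_n\ge\sqrt{nm}$. Indeed $\sqrt{nl}\ge\sqrt{nm}$ for $l\ge m$, and $n\pi_l\ge n\pi_m\ge\sqrt{nm}$ for $l\le m$. ∎

### 5.5 Proofs of Theorems 5 and 6

For $0<h<1$ and $\kappa>0$ define

$$K(h)=\#\{k:|a_k|>h\},\qquad\sigma(h)^2=\sum_{|a_k|\le h}a_k^2,\qquad\omega_\kappa(h)=K(h)^\kappa Q(\sigma(h)).$$

As $h\to0$ we have $K(h)\to\infty$ and $\sigma(h)\to0$. By (11), also $Q(h)\to0$.

Apply Proposition 4 with $I=\{k:|a_k|>h\}$ and $n=\lceil K(h)/Q(\sigma(h))^2\rceil$. It gives

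$$\mathbb E\Delta_n\le CK(h)/Q(\sigma(h))\le Cn^{(1+\kappa)/(1+2\kappa)}\omega_\kappa(h)^{1/(1+2\kappa)}.$$

Since $n\to\infty$ as $h\to0$,

$$\liminf_{h\to0}\omega_\kappa(h)=0\quad\text{implies}\quad\liminf_{n\to\infty}n^{-(1+\kappa)/(1+2\kappa)}\,\mathbb E\Delta_n=0.\tag{18}$$

The next two lemmas treat the alternative. Write $\psi(\lambda)=|\mathbb Ee^{\mathrm i\lambda X_0}|$.

**Lemma 16** *If $K(h)=O(h^{-4/3})$ and $\liminf_{h\to0}\omega_{1/2}(h)>0$, then $F$ has a bounded density.*

**Proof** *Part (i): $\sigma(h)/h\to\infty$.* Fix $H\in(0,1)$, and choose $h_1\le H$ with $\sigma(h_1)\le H$. For small $h$, the lags with $h<|a_k|\le h_1$ can be split into two sets, each of size at least $K(h)/3$. Lemma 11 gives $\sqrt{K(h)}\,Q(h)\le C_\epsilon Q(H)$. Letting $h\to0$ and then $H\to0$ shows that $\sqrt{K(h)}\,Q(h)\to0$. On the other hand, by (8),

$$c\le\omega_{1/2}(h)\le(1+\sigma(h)/h)\sqrt{K(h)}\,Q(h)$$

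for small $h$. Hence $\sigma(h)/h\to\infty$.

*Part (ii): $Q(h)\le Ch^{3/4}$.* Fix $M\ge2$. For small $h$ we have $\sigma(h)^2>2M^2h^2$. Among the lags with $|a_k|\le h$ we can therefore select two disjoint finite sets, each with sum of squared coefficients in $[(M^2-1)h^2,M^2h^2]$. Lemma 11 with $H=Mh$ and $D=M/2$ gives $Q(h)\le C_\epsilon M^{-1}Q(Mh)$. Choose $M$ with $C_\epsilon M^{-1}\le M^{-3/4}$ and iterate.

*Part (iii): $\psi$ is integrable.* For small $h$,

$$C\sigma(h)^{3/4}\ge Q(\sigma(h))\ge cK(h)^{-1/2}\ge ch^{2/3},$$

so $\sigma(h)\ge ch^{8/9}$. There is $u_0>0$ such that $|\phi(u)|\le e^{-u^2/4}$ for $|u|\le u_0$. For large $\lambda$, it follows that

$$\psi(\lambda)\le\exp\{-\lambda^2\sigma(u_0/\lambda)^2/4\}\le\exp(-c\lambda^{2/9}).$$

Fourier inversion completes the proof. ∎

**Lemma 17** *Assume (C), and let $0<\kappa<1/2+1/b$. If $\liminf_{h\to0}\omega_\kappa(h)>0$, then $F$ has a bounded density.*

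**Proof** Condition (C) excludes lattice laws, so $|\phi(u)|<1$ for $u\ne0$. Combined with the behaviour of $\phi$ at 0 and at infinity, this gives

$$|\phi(u)|\le\exp\{-c\min(u^2,|u|^{-b})\}.\tag{19}$$

Hence $\psi(1/h)\le e^{-cA(h)}$, where

$$A(h)=\sigma(h)^2/h^2+\sum_{|a_k|>h}(h/|a_k|)^b.$$

By the hypothesis and (8), for small $h$,

$$Q(h)\ge cK(h)^{-\kappa}(1+A(h))^{-1/2}.\tag{20}$$

Choose $\delta\in(0,1)$ with $\kappa+\delta/2<1/2+(1-\delta)/b$. We claim that $A(h)\ge K(h)^\delta$ for all small $h$.

Suppose that $A(h)<K^\delta$, where $K=K(h)$ is large. Put $T=(K^{1-\delta}/2)^{1/b}$ and $m=\lfloor K/4\rfloor$. At most $A(h)T^b\le K/2$ coefficients satisfy $h<|a_k|<Th$, so at least $2m$ satisfy $|a_k|\ge Th$. By Lemma 10, (10) and (19),

$$Q(h)\le\frac CT\int_0^T|\phi(u)|^m\,du\le C\big(T^{-1}m^{-1/2}+e^{-cmT^{-b}}\big)\le CK^{-1/2-(1-\delta)/b}.$$

The last step uses $mT^{-b}\asymp K^\delta$. But (20) gives $Q(h)\ge cK^{-\kappa-\delta/2}$. These bounds are incompatible for large $K$, which proves the claim.

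By the claim and (20), $Q(h)\ge cA(h)^{-\kappa/\delta-1/2}$ for small $h$. Therefore, for large $\lambda$,

$$\psi(\lambda)\le e^{-cA(1/\lambda)}\le CQ(1/\lambda)^2.\tag{21}$$

In particular $\psi(\lambda)\to0$, so $\Psi(\lambda):=\int_0^\lambda\psi=o(\lambda)$. By (21) and (10),

$$\Psi'(\lambda)/\Psi(\lambda)^2\le C/\lambda^2$$

for large $\lambda$. If $\Psi(\infty)=\infty$, integration from $\lambda$ to $\infty$ gives $\Psi(\lambda)\ge\lambda/C$, a contradiction. Thus $\psi$ is integrable. ∎

**Proof of Theorem 5** By (18), we may suppose that $\liminf_{h\to0}\omega_{1/2}(h)>0$. Either hypothesis of the theorem implies $K(h)=O(h^{-4/3})$, so $F$ has a bounded density by Lemma 16.

Under (B) with $\beta>3/4$, Lemma 12 gives $\mathbb E\Delta_n=o(n^{3/4})$. Under (S), $hK(h)$ is bounded, so

$$\omega_{1/2}(h)^2\le CK(h)\sigma(h)^2\le ChK(h)\sum_{|a_k|\le h}|a_k|\to0.$$

This contradicts our supposition, so under (S) the conclusion always follows from (18). ∎

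**Proof of Theorem 6** Let $0<\kappa<1/2+1/b$. Either (18) applies, or Lemmas 17 and 12 do. In both cases

$$\liminf_{n\to\infty}\frac{\log\mathbb E\Delta_n}{\log n}\le\max\Big\{\frac{1+\kappa}{1+2\kappa},\ \frac32-\beta\Big\}.$$

Let $\kappa\uparrow1/2+1/b$. ∎

### 5.6 Proofs of Corollaries 7 and 8

**Proof of Corollary 7** If $\pi_m\ge cm^{-\kappa}$ for all $m$, then $r_n\ge cn^{(1+\kappa)/(1+2\kappa)}$. Theorem 2 with $\gamma_k=k^{-\beta}$ and $\eta_n=1/\log(n+1)$ then gives

$$\theta_*\ge(1+\kappa)/(1+2\kappa).\tag{22}$$

(i) Combine (22), Remark 1 and Theorem 5.

(ii) The lower bound is (22) with $\kappa=d/2$. The case $d=1$ is covered by (i), so let $d\ge2$. Choose differences $\alpha_1,\dots,\alpha_d$ of support points that are linearly independent over $\mathbb Q$. Write $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$. For large $\lambda$, let $N$ be the integer nearest to $\lambda\alpha_1/(2\pi)$. Then

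$$1-|\phi(\lambda)|^2=\mathbb E[1-\cos\lambda(\epsilon_0-\epsilon_1)]\ge c\max_j\langle\lambda\alpha_j/(2\pi)\rangle^2\ge c\max_{j\ge2}\langle N\alpha_j/\alpha_1\rangle^2.$$

Let $\xi_2,\dots,\xi_d$ be real algebraic numbers that, together with 1, are linearly independent over $\mathbb Q$. The theorem of Schmidt (1970) implies that for each $\eta>0$,

$$\max_j\langle N\xi_j\rangle\ge c|N|^{-1/(d-1)-\eta}\quad\text{for all integers }N\ne0.$$

By the Borel–Cantelli lemma, the same holds for almost every $(\xi_2,\dots,\xi_d)$. Taking $\xi_j=\alpha_j/\alpha_1$, we see that (C) holds for every $b>2/(d-1)$. Theorem 6 gives $\theta_*\le(d+2)/(2d+2)$.

(iii) Condition (C) holds for every $b>0$, so $\theta_*\le1/2$. The i.i.d. case gives equality.

(iv) Before scaling, let $\epsilon_0=\pm2^{-J}$, with an independent fair sign and $\mathbb P(J\ge j)=2^{-bj}$ for integers $j\ge0$. For $\lambda\ge1$ choose $j$ with $1\le\lambda2^{-j}<2$. Since $\phi(\lambda)=\mathbb E\cos(\lambda2^{-J})$,

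$$1-|\phi(\lambda)|\ge\mathbb P(J=j)(1-\cos1)\ge c\lambda^{-b}.$$

So (C) holds.

Next let $j$ be the least integer with $2^{bj}\ge2m$. Then $W_m\in2^{-j}\mathbb Z$ with probability at least $1/2$, and $|W_m|\le2\sqrt m$ with probability at least $3/4$. Hence $\pi_m\ge c2^{-j}m^{-1/2}\ge cm^{-1/2-1/b}$. Now (22) and Theorem 6 give the result. ∎

**Proof of Corollary 8** Carry out the construction of Section 5.2 twice, choosing the lengths in the order $L_1<L_1'<L_2<L_2'<\cdots$. The number $u_j'$ is known when $L_j$ is chosen, and $u_{j+1}$ is known when $L_j'$ is chosen. We may therefore also require that $\eta_n\le u_j'$ for $n\ge L_j$, and that $\eta_n\le u_{j+1}$ for $n\ge L_j'$.

Apply (15) to $(X_i')$ at stage $j$ when $L_j<n\le L_j'$, and to $(X_i)$ at stage $j+1$ when $L_j'<n\le L_{j+1}$. In both ranges, one of the two marginal statistics is at least $\eta_nn$ with probability at least $1-2\delta_j$. The statistic $\Delta_n^{(2)}$ dominates both. ∎
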